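\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Variable-to-Fixed Length Lossy Coding of Memoryless Sources:
A Counterexample and a Short Proof of a Corrected Rate Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truong and Tan state that variable-to-fixed length coding of a memoryless source, with excess-distortion probability at most $\eps\in(0,1]$, has optimal rate $(1-\eps)R(D)$. We show that under their definitions and assumptions the optimal rate is zero, so the statement is false whenever $\eps<1$ and $R(D)>0$. The formula becomes true when each failure is weighted by the number of source symbols involved, and we give a short, self-contained proof of this corrected theorem. It needs only that the rate-distortion function be finite at some level below $D$ and be attained at $D$.
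\end{abstract}

\section{Introduction}
This paper concerns lossy codes that read a random number $\tau$ of symbols from a memoryless source and describe them by one of $M$ indices. Lossless codes of this type go back to Tunstall~\cite{Tunstall}. Drmota, Reznik and Szpankowski~\cite{Drmota} studied the distribution of their phrase lengths, and Iri and Kosut~\cite{IriKosut} treated universal versions. Iri~\cite{Iri} later considered universal lossy codes in which every phrase must meet the distortion threshold.

In fixed-to-variable length coding, tolerating failure with probability $\eps$ multiplies the optimal rate by $1-\eps$. Koga and Yamamoto~\cite{Koga} showed this for lossless coding of finite-alphabet memoryless sources. Kostina, Polyanskiy and Verd\'u~\cite{KPV} obtained the lossy analogue, with its second-order term, under regularity conditions. The main theorem of Truong and Tan~\cite[Theorem~1]{TT} asserts that variable-to-fixed length codes behave in the same way: if $\E\tau\approx N$ and the distortion exceeds $D$ with probability at most $\eps$, then the least possible value of $\ln M$ is $(1-\eps)NR(D)$ to first order.

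That theorem cannot be proved as stated. Take fair bits, Hamming distortion, $D=1/4$, $\eps=1/2$ and $N\ge1$. Let
\begin{equation}\label{eq:example}
\tau=\begin{cases}1,&\text{if the first bit is }0,\\
\lceil 2N\rceil-1,&\text{otherwise,}\end{cases}
\end{equation}
and let the decoder always output zeros. Then $N\le\E\tau\le N+\frac12$, and the reproduction is exact with probability at least $1/2$. This code has $M=1$, whereas the asserted optimal rate is $\frac12(\ln2-h(1/4))>0$, where $h$ is the binary entropy function.

Our contribution is to find the true rate and to repair the statement. Under conditions weaker than those of~\cite{TT}, we show that the rate defined there is zero for every $\eps\in(0,1]$. The reason is that a rare, very long phrase can supply most of $\E\tau$ while counting as a single failure. We then prove that $(1-\eps)R(D)$ is exactly the optimal rate if $\eps$ bounds the fraction of \emph{symbols} that lie in failed phrases. The direct part appends one rare long phrase to a block code. The converse sums a fixed-length bound over the values of $\tau$. Neither part uses the coin of prescribed bias, the variance and smoothness assumptions, or the second-order expansion of~\cite{KPV}, all of which enter the argument in~\cite{TT}. We know of no earlier correction of~\cite{TT}.

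\section{Problem Setting}\label{sec:setting}
Let $V,V_1,V_2,\ldots$ be i.i.d.\ with law $P_V$. The source alphabet $\calV$ and the reproduction alphabet $\hat\calV$ are standard Borel spaces. The distortion measure $d:\calV\times\hat\calV\to[0,\infty)$ is measurable, and $d(v^n,y^n):=\frac1n\sum_{k=1}^n d(v_k,y_k)$. We write $x^+:=\max\{x,0\}$. The codes are those of~\cite[Definition~1]{TT}.

\begin{definition}
For real $N>0$, an \emph{$(M,N)$-code} consists of
\begin{itemize}
\item encoders $f_n:\calV^n\to\{1,\ldots,M\}$ and decoders $g_n:\{1,\ldots,M\}\to\hat\calV^n$, for all $n\ge1$;
\item a stopping time $\tau\ge1$ of the filtration $\{\sigma(V^n)\}_{n\ge1}$ with
\begin{equation}\label{eq:mean}
N\le\E\tau\le N+o(N).
\end{equation}
\end{itemize}
Its \emph{failure event} is $\calE:=\{d(V^\tau,g_\tau(f_\tau(V^\tau)))>D\}$.
\end{definition}

The size of the $o(N)$ term will not matter: our codes have $\E\tau\le N+1$, and our converses use only $\E\tau\ge N$. We compare two constraints on failures:
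\begin{align}
\Prob(\calE)&\le\eps,\label{eq:P}\\
\E[\tau\one_{\calE}]&\le\eps\,\E\tau.\label{eq:W}
\end{align}
The first is the one imposed in~\cite{TT}. The two agree when $\tau$ is constant, as it is in fixed-to-variable length coding. If a code is applied repeatedly to the source stream, then by the law of large numbers \eqref{eq:P} bounds the long-run fraction of phrases that fail, while \eqref{eq:W} bounds the long-run fraction of symbols lying in those phrases.

The rate-distortion function
\[
R(D):=\inf\{I(V;Y):\E\, d(V,Y)\le D\}
\]
is convex and non-increasing. We use two assumptions.
\begin{itemize}
\item (B1) $R(D_0)<\infty$ for some $D_0<D$.
\item (B2) The infimum defining $R(D)$ is attained.
\end{itemize}
Both follow from assumptions (A1)--(A3) of~\cite{TT}. Indeed, (A1) forces $D>0$, (A3) makes $R$ finite on $(0,\infty)$, and (A2) includes (B2).

Let $M^*_{\rm vf}(N,D,\eps)$ be the least $M$ for which some $(M,N)$-code satisfies~\eqref{eq:P}, and put
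\[
R^*_{\rm vf}(D,\eps):=\limsup_{N\to\infty}\frac{\ln M^*_{\rm vf}(N,D,\eps)}{N}.
\]
This is the quantity studied in~\cite{TT}. Define the \emph{length-weighted} rate $R^*_{\rm w}(D,\eps)$ in the same way, with \eqref{eq:W} in place of~\eqref{eq:P}.

\section{Main Results}
\begin{theorem}[The original problem]\label{thm:zero}
Assume (B1) and let $\eps\in(0,1]$. Then $M^*_{\rm vf}(N,D,\eps)$ stays bounded as $N\to\infty$. In particular,
\[
R^*_{\rm vf}(D,\eps)=0.
\]
\end{theorem}

\begin{theorem}[The corrected statement]\label{thm:main}
Assume (B1) and (B2), and let $\eps\in(0,1]$. Then
\[
R^*_{\rm w}(D,\eps)=(1-\eps)R(D).
\]
The optimal rate is the same if \eqref{eq:P} and \eqref{eq:W} are both imposed.
\end{theorem}

\begin{IEEEproof}
Section~\ref{sec:ach} proves Theorem~\ref{thm:zero} and the upper bound in Theorem~\ref{thm:main}. Section~\ref{sec:conv} proves the lower bound.
\end{IEEEproof}

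We add four comments.
\begin{itemize}
\item Theorem~\ref{thm:zero} contains the achievability half of~\cite[Theorem~1]{TT}. It refutes the converse half, except in the trivial case $(1-\eps)R(D)=0$. Theorem~\ref{thm:main} recovers the formula for all sources and all $\eps$ considered in~\cite{TT}, but under a different constraint.

\item The example~\eqref{eq:example} satisfies (A1)--(A3). There $d_{\min}=0$, and $R(x)=\ln2-h(\min\{x,\frac12\})$ is continuously differentiable for $x>0$. It is attained by the binary symmetric channel with crossover probability $\min\{x,\frac12\}$. For this channel the variances of the information density and of the distortion are finite and continuous in $x$.

\item The converse in~\cite{TT} breaks down between its equations (88) and (89). There a deterministic length $n$ is replaced by $\min\{n,\tau\}$, both outside and inside a probability. However, \eqref{eq:P} does not bound the excess-distortion probability of $(f_n,g_n)$ at each length $n$ that $\tau$ can take. The resulting almost-sure inequality \cite[Eq.~(96)]{TT} gives $\ln M\ge(1-\eps)\tau R(D)-B_\eps\sqrt\tau$ for a constant $B_\eps$. For large $N$, the code~\eqref{eq:example} violates this with probability $1/2$.

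\item One might instead keep \eqref{eq:P} and forbid very long phrases. The next theorem, proved in Appendix~\ref{app:cap} and not used elsewhere, shows that this restores the formula only for the particular cap $(2-\eps)N$. Up to an arbitrarily small multiple of $N$, that is the longer of the two phrase lengths chosen in~\cite[Eqs.~(63)--(64)]{TT}.
\end{itemize}

\begin{theorem}[Capped phrase lengths]\label{thm:cap}
Assume (B1) and (B2), and let $\eps\in(0,1)$ and $c>1$. The optimal rate of codes satisfying \eqref{eq:P} and $\tau\le cN$ is
\[
\frac{(1-c\eps)^+}{1-\eps}\,R(D).
\]
If $R(D)>0$, this equals $(1-\eps)R(D)$ exactly when $c=2-\eps$.
\end{theorem}

\section{Achievability}\label{sec:ach}
We build a block code and then lengthen its phrase on a rare event. If $P_V$ is a point mass at $v$, then (B1) supplies a letter $y$ with $d(v,y)\le D$. In that case $R(D)=0$, and repeating $y$ up to time $\tau=\lceil N\rceil$ proves all three theorems with $M=1$. We may therefore fix a set $\calA\subset\calV$ with
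\[
a:=P_V(\calA)\in(0,1).
\]

The first lemma is Shannon's direct theorem~\cite{Shannon}. We derive it from the exact random coding formula, as in~\cite[Theorem~9]{KV}.

\begin{lemma}\label{lem:block}
Assume (B1) and let $r>R(D)$. There are block codes of length $n$ with $M_n:=\lceil e^{nr}\rceil$ codewords whose excess-distortion probabilities $\delta_n$ tend to zero.
\end{lemma}

\begin{IEEEproof}
By convexity and (B1), $R$ is continuous at $D$. Hence there are a pair $(V,Y)$ and a number $s$ with $\E\, d(V,Y)<D$ and $I(V;Y)<s<r$. Let $\iota:=\ln\frac{\mathrm dP_{VY}}{\mathrm d(P_V\times P_Y)}$ and
\[
\calT:=\Big\{(v^n,y^n):d(v^n,y^n)\le D,\ \sum_{k=1}^n\iota(v_k,y_k)\le ns\Big\}.
\]
The law of large numbers gives $P_{VY}^n(\calT^c)\to0$.

Draw $M_n$ codewords independently from $P_Y^n$, and encode to a nearest one. Put $q:=P_Y^n\{y^n:d(V^n,y^n)\le D\}$, a function of $V^n$. Averaged over codebooks, the excess-distortion probability is
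\[
\E(1-q)^{M_n}\le P_{VY}^n(\calT^c)+e^{ns}\,\E\big[q(1-q)^{M_n}\big]
\le P_{VY}^n(\calT^c)+\frac{e^{ns}}{M_n}\longrightarrow0.
\]
For the first inequality, integrate against $P_{VY}^n$, and note that on $\calT$ we have $d\le D$ and $P_{VY}^n\le e^{ns}P_V^n\times P_Y^n$. The second uses $x(1-x)^M\le xe^{-Mx}\le1/M$ for $x\in[0,1]$. Some codebook does at least as well as the average.
\end{IEEEproof}

The two-length stopping rule below is taken from~\cite[Lemma~3]{TT}; giving up on an event of chosen probability is a device also used in~\cite{Koga,PPV}. What we add is that this probability may be arbitrarily small.

\begin{lemma}\label{lem:pad}
Suppose a block code of length $n\le N$ has $M$ codewords and excess-distortion probability $\delta$. Let $\calB\in\sigma(V^n)$ have probability $p>0$. Then there is an $(M+1,N)$-code with
\[
\tau=n+\Big\lceil\frac{N-n}{p}\Big\rceil\one_{\calB},\qquad
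N\le\E\tau\le N+1,\qquad \Prob(\calE)\le\delta+p.
\]
\end{lemma}

\begin{IEEEproof}
The variable $\tau$ is at least $n$ and is a function of $V^n$, so it is a stopping time. Its mean $n+p\lceil(N-n)/p\rceil$ lies in $[N,N+p]$. At length $n$, use the block code. At any other length, send the index $M+1$ and decode arbitrarily. Outside $\calB$, this code fails only if the block code does.
\end{IEEEproof}

Here the index determines $\tau$, so the decoder need not be told the phrase length separately.

Now fix $r>R(D)$. Apply Lemma~\ref{lem:pad} to the codes of Lemma~\ref{lem:block}, with $\calB=\{V^n\in\calA^n\}$. For every $n\le N$ we obtain an $(M_n+1,N)$-code with
\begin{equation}\label{eq:code}
\tau\ge n,\qquad \E\tau\le N+1,\qquad \Prob(\calE)\le\eta_n:=\delta_n+a^n,
\end{equation}
where $\eta_n\to0$ and $\eta_n$ does not depend on $N$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:zero}]
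Fix $n$ with $\eta_n\le\eps$. By~\eqref{eq:code}, $M^*_{\rm vf}(N,D,\eps)\le M_n+1$ for all $N\ge n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix $b\in(1-\eps,1)$ and take $n=\lceil bN\rceil$, which is at most $N$ for large $N$. By~\eqref{eq:code}, $\Prob(\calE)\to0$ and
\[
\frac{\E[\tau\one_{\calE^c}]}{\E\tau}\ge\frac{n(1-\eta_n)}{N+1}\longrightarrow b>1-\eps.
\]
Thus both \eqref{eq:P} and \eqref{eq:W} hold for large $N$. The rate $\frac1N\ln(M_n+1)$ tends to $br$. Let $b\downarrow1-\eps$ and $r\downarrow R(D)$.
\end{IEEEproof}

\section{Converse}\label{sec:conv}
We need one single-letter fact, Csisz\'ar's optimality condition for the rate-distortion problem~\cite{Csiszar}; see also~\cite[Properties~1 and~2]{KV}. Appendix~\ref{app:tilt} proves it under our assumptions.

\begin{lemma}\label{lem:tilt}
Assume (B1) and (B2). There are $\lambda\ge0$ and a measurable function $\jmath:\calV\to\mathbb R$, bounded below, such that $\E\jmath(V)=R(D)$ and
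\begin{equation}\label{eq:tilt}
\E\exp\big\{\jmath(V)+\lambda(D-d(V,y))\big\}\le1\qquad\text{for all }y\in\hat\calV.
\end{equation}
\end{lemma}

The next lemma says that a successful phrase is rarely much longer than $(\ln M)/R(D)$. At each fixed length, its proof is the argument of Kostina and Verd\'u~\cite[Theorem~7]{KV} followed by a Chernoff bound.

\begin{lemma}\label{lem:conv}
Assume (B1) and (B2), and let $0<r<R(D)$. There is a finite constant $C$, depending only on $P_V$, $d$, $D$ and $r$, such that every $(M,N)$-code satisfies
\[
\E\big[(\tau-\ell)^+\one_{\calE^c}\big]\le C,\qquad\text{where }\ell:=\frac{\ln M}{r}.
\]
\end{lemma}

\begin{IEEEproof}
Let $S_n:=\sum_{k=1}^n\jmath(V_k)$. Since $\jmath$ is bounded below, $\phi(\theta):=\E e^{\theta(r-\jmath(V))}$ is finite for $\theta\ge0$. Its right derivative at $0$ is $r-R(D)<0$, so $\rho:=\phi(\theta)<1$ for some $\theta>0$. Markov's inequality gives
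\[
\Prob(S_n\le nr)\le\rho^n.
\]
For any fixed word $y^n$, Markov's inequality, independence and~\eqref{eq:tilt} give
\[
\Prob\big(S_n>nr,\ d(V^n,y^n)\le D\big)
\le e^{-nr}\,\E\exp\big\{S_n+\lambda n(D-d(V^n,y^n))\big\}\le e^{-nr}.
\]
On the event $\{\tau=n\}\cap\calE^c$, the string $V^n$ is within distortion $D$ of one of the $M$ words $g_n(1),\ldots,g_n(M)$. By the union bound,
\[
\Prob(\{\tau=n\}\cap\calE^c)\le\rho^n+Me^{-nr}=\rho^n+e^{-r(n-\ell)}.
\]
Multiply by $n-\ell$ and sum over $n>\ell$. Each interval $(k,k+1]$, $k=0,1,\ldots$, contains exactly one of the numbers $n-\ell$. Hence the sum is at most
\[
C:=\sum_{n\ge1}n\rho^n+\sum_{k\ge0}(k+1)e^{-rk},
\]
which is finite.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:main}]
We may assume $R(D)>0$. Let $0<r<R(D)$. For any $(M,N)$-code satisfying~\eqref{eq:W}, the constraint~\eqref{eq:mean} and Lemma~\ref{lem:conv} yield
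\[
(1-\eps)N\le(1-\eps)\E\tau\le\E[\tau\one_{\calE^c}]\le\frac{\ln M}{r}+C.
\]
Divide by $N$, let $N\to\infty$, and then let $r\uparrow R(D)$.
\end{IEEEproof}

\appendices
\section{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}
We perturb an optimal test channel. By (B1), the convex non-increasing function $R$ is finite near $D$, so it has a supporting line there, of slope $-\lambda\le0$. Consequently, every pair $(V,Y)$ with finite expected distortion satisfies
\begin{equation}\label{eq:L}
L(Y):=I(V;Y)+\lambda\big(\E\, d(V,Y)-D\big)\ge R(D).
\end{equation}
Let $Y^*$ attain $R(D)$. Write $Q$ for its law and $W_v$ for its conditional law given $V=v$. With $\KL$ denoting relative entropy, set
\[
\jmath(v):=\KL(W_v\|Q)+\lambda\Big(\int d(v,z)\,W_v(\mathrm dz)-D\Big)\ge-\lambda D.
\]
The relative entropy and the integral are finite outside a $P_V$-null set, on which we put $\jmath=0$. We have $\E\jmath(V)=L(Y^*)\le R(D)$, and \eqref{eq:L} forces equality.

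Fix $y\in\hat\calV$ and let $\psi(v):=\jmath(v)+\lambda(D-d(v,y))$. Take $K$ so large that $\calF_K:=\{v:\jmath(v)\le K,\ d(v,y)\le K\}$ has positive probability, and define
\[
Z_K:=\E\big[e^{\psi(V)}\one_{\calF_K}(V)\big],\qquad
u:=\frac{e^{\psi(V)}\one_{\calF_K}(V)}{Z_K}.
\]
The random variable $u$ is bounded and has mean $1$. For small $t>0$, let $T\in\{0,1\}$ satisfy $\Prob(T=1\mid V,Y^*)=tu$. Put $Y=y$ if $T=1$, and $Y=Y^*$ otherwise. Then
\begin{align}
\E\, d(V,Y)&=\E[(1-tu)\,d(V,Y^*)]+t\,\E[u\,d(V,y)]<\infty,\label{eq:a1}\\
I(V;T)&=\E\Big[tu\ln u+(1-tu)\ln\frac{1-tu}{1-t}\Big]=t\,\E[u\ln u]+O(t^2),\label{eq:a2}\\
I(V;Y\mid T)&=(1-t)\,I(V;Y^*\mid T=0)\le\E\big[(1-tu)\,\KL(W_V\|Q)\big].\label{eq:a3}
\end{align}
In~\eqref{eq:a2}, the second term in the bracket is $t(1-u)+O(t^2)$ uniformly, and $\E u=1$. For~\eqref{eq:a3}, note that given $T=0$ the input has density $(1-tu)/(1-t)$ with respect to $P_V$ and the channel is still $W$. The inequality holds because mutual information is at most the average relative entropy to any fixed output law.

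Since $I(V;Y)\le I(V;T)+I(V;Y\mid T)$, combining \eqref{eq:L}--\eqref{eq:a3} gives
\[
R(D)\le L(Y)\le\E\jmath(V)+t\,\E\big[u\ln u-u\,\psi(V)\big]+O(t^2)
=R(D)-t\ln Z_K+O(t^2).
\]
Letting $t\downarrow0$ shows that $Z_K\le1$. The sets $\calF_K$ increase to $\calV$, so monotone convergence gives~\eqref{eq:tilt}.

\section{Proof of Theorem~\ref{thm:cap}}\label{app:cap}
Put $\beta:=(1-c\eps)^+/(1-\eps)$, so that $0\le\beta<1$.

For achievability, fix $r>R(D)$ and $b\in(\beta,1)$. Then $b+(1-b)/\eps<c$, so we can choose $p_0\in(0,\eps)$ with $b+(1-b)/p_0<c$. Let $n=\lceil bN\rceil$. Each of the $2^n$ values of $(\one_{\calA}(V_1),\ldots,\one_{\calA}(V_n))$ has probability at most $m^n$, where $m:=\max\{a,1-a\}<1$. Collecting these values one at a time produces an event $\calB\in\sigma(V^n)$ with $p_0\le\Prob(\calB)\le p_0+m^n$. For large $N$, Lemmas~\ref{lem:block} and~\ref{lem:pad} then give an $(M_n+1,N)$-code with
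\[
\Prob(\calE)\le\delta_n+p_0+m^n\le\eps,\qquad
\tau\le\Big(b+\frac{1-b}{p_0}\Big)N+2\le cN.
\]
Its rate tends to $br$. Let $b\downarrow\beta$ and $r\downarrow R(D)$.

For the converse, we may assume $R(D)>0$. Take $0<r<R(D)$, and let $\ell$ and $C$ be as in Lemma~\ref{lem:conv}. If $\ell\le cN$, then splitting over $\calE^c$ and $\calE$ gives
\[
N-\ell\le\E(\tau-\ell)^+\le C+\eps(cN-\ell).
\]
Together with $\ell\ge0$, this implies $\ell\ge\beta N-C/(1-\eps)$. The same bound is trivial if $\ell>cN$. Since $\ln M=r\ell$, the optimal rate is at least $\beta r$, and we let $r\uparrow R(D)$.

Finally, $\beta=1-\eps$ is equivalent to $1-c\eps=(1-\eps)^2$, that is, to $c=2-\eps$.

\end{document}
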